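# Bandits for Taxonomies: The Price of Refitting the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage bandits for taxonomies fit a beta prior to each block of arms and add its effective sample size $\gamma$ to the pull counts in *UCB1*. Their analysis treats $\gamma$ as a constant, although the policy refits it from data of its own choosing. We determine the effect of refitting by maximum likelihood with a penalty $\kappa\ln\gamma$, where $\kappa=0$ is the plain fit. Three thresholds emerge. First, if one arm has $N$ pulls and its neighbors supply less than $(\frac12-\kappa)\ln N$ nats of evidence against homogeneity, every estimate in the block converges to that arm's click rate. Second, almost sure optimality holds for $\kappa>\frac12$ when the click rates are distinct, while for $\kappa<\frac12$ the Bayes regret can be linear even if the model is correct. Third, for every nontrivial ad taxonomy, the worst-case exponent of the expected regret is exactly $4K-3-8\kappa$ clipped to $[0,1]$, where $K$ is the size of the largest block. Regret is logarithmic on all instances if and only if $\kappa\ge K/2-3/8$.

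## 1 Introduction

Consider a policy that matches arriving pages to ads, where both are grouped by taxonomies. A page group and an ad group define a *block* of related click-through rates (CTRs). Pandey, Agarwal, Chakrabarti and Josifovski [14] model the CTRs of a block as draws from a beta prior with mean $\alpha$ and effective sample size $\gamma$. They refit this prior after each impression and run *UCB1* [3] as though every cell of the block had $\gamma$ additional observations.

Their convergence argument treats the number of additional observations as constant. We ask whether the fitted value stays bounded, and what refitting it costs. The question is delicate for three reasons:

- *Unbalanced data:* A good policy gives one cell about $n$ pulls and a neighbor about $\ln n$. At this scale, the logarithmic terms of the likelihood compete with the evidence itself.
- *Feedback:* A block that looks homogeneous gets a large $\gamma$. This suppresses the exploration that could reveal its heterogeneity.
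- *Rare events:* A misleading fit of small probability can last long enough to dominate the expected regret.

Plain maximum likelihood can return $\gamma=\infty$. The standard remedy is a penalty that keeps the fitted prior variance positive [5, 12]. We therefore study a whole family of such penalties.

**1.1 Our contributions.** We find the exploration rate below which the fitted prior collapses, for any allocation rule (Theorem 3.1). We show that the *Multi-level* policy of [14] acts only on bounded fits under any positive penalty, whereas its single-stage counterpart can have linear Bayes regret (Theorem 3.2). Our main result is the exact worst-case regret exponent of the single-stage policy (Theorem 3.3). It shows that the penalty needed for logarithmic regret grows linearly with the block size.

Section 2 gives the setting and Section 3 the results. Examples follow in Section 4, related work in Section 5, and a discussion in Section 6. The appendix contains all proofs.

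## 2 Overview

**2.1 The bandit formulation.** The rows of a finite matrix are page-classes, and its $v$ columns are ad-classes. Rows and columns are partitioned into groups, and a block is the product of a row group and a column group. Cell $k$ has CTR $p_k\in(0,1)$ and gap $\Delta_k$ to the largest CTR in its row.

Rows arrive in a fixed order. We assume that, for some $f>0$ and all large $n$, each row accounts for at least $fn$ of the first $n$ arrivals. Independent arrivals with positive probabilities are covered by conditioning on their order.

On each arrival the policy pulls a cell in that row. It receives the next entry of that cell's *stack* of independent Bernoulli$(p_k)$ rewards. Let $N_k$, $S_k$ and $F_k$ count pulls, clicks and non-clicks, and let $\hat p_k=S_k/N_k$. The regret after $n$ arrivals is the random variable $R_n=\sum_k\Delta_kN_k$. We write $d(\cdot,\cdot)$ for the Bernoulli Kullback–Leibler divergence.

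**2.2 Fitting the block prior.** With $(a)_S=a(a+1)\cdots(a+S-1)$, the betabinomial log-likelihood of a block is
$$\ell(\alpha,\gamma)=\sum_k\ln\frac{(\alpha\gamma)_{S_k}\,((1-\alpha)\gamma)_{F_k}}{(\gamma)_{N_k}}.$$
Fix $\kappa\ge0$. The fit $(\hat\alpha,\hat\gamma)$ is a global maximizer of $\ell-\kappa\ln\gamma$ over $\alpha\in[0,1]$ and $\gamma\ge1$. It is finite when $\kappa>0$. When $\kappa=0$ we allow $\hat\gamma=\infty$ and read all formulas as limits. The shrinkage estimate is
$$\tilde p_k=\frac{\hat\alpha\hat\gamma+S_k}{\hat\gamma+N_k}.$$

**2.3 The policies.** Each policy begins with an arbitrary deterministic, finite warm-up that pulls every cell. All ties are broken by a fixed rule.

> POLICY 1. (*UCB1 w/ shrinkage*) When a row with $t$ previous pulls arrives, pull its cell of highest priority
> $$I_k=\tilde p_k+\sqrt{\frac{\rho\ln(t+v\hat\gamma)}{N_k+\hat\gamma}},$$
> where $(\hat\alpha,\hat\gamma)$ is the current fit of the block containing $k$.

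We call the second term the *bonus*. We allow any $\rho>1/2$, and *UCB1* has $\rho=2$. This is Policy 3 of [14], with the pseudo-count inside the logarithm as in their Figure 2. Their Figure 8 prints it outside, which we take to be a misprint. They also discard unsatisfactory fits by an unspecified test. We always use the fit, and return to this point in Section 6.

The *Multi-level* policy first selects a block without using the fit. It then applies Policy 1 to the part of the row inside that block, with $t$ and $v$ counting only the pulls and cells of that part.

**2.4 High-level description of the argument.** Cell $k$ puts weight $N_k/(N_k+\hat\gamma)$ on its own data. We prove, for every data set, that these weights sum to at least $2\kappa-O(1/\hat\gamma)$. In a block of $K$ cells, $K-1$ heavily sampled neighbors can absorb a total weight of $K-1$. The remaining cell is guaranteed only
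$$\lambda=2\kappa-K+1.$$
For $0<\lambda<1$, its pull count can thus be inflated by a factor $1/\lambda$, which turns the exploration constant $\rho$ into $\rho\lambda$. The lower bound steers the policy into exactly this configuration.

## 3 The Effect of Refitting

**3.1 Estimation Step.** The first result does not depend on how pulls are allocated.

THEOREM 3.1. *Fix a block with distinct CTRs and any allocation rule. Almost surely, the following holds along every sequence of times at which a fixed cell, say cell 1, is the most pulled in the block and $N_1\to\infty$. Put $D=\sum_{k\ne1}N_k\,d(p_k,p_1)$.*

*(a) If $\limsup D/\ln N_1<\frac12-\kappa$, then eventually $\hat\gamma\ge N_1^\eta$ for some $\eta>0$, and $\tilde p_k\to p_1$ for every cell $k$ of the block.*

*(b) If $\liminf D/\ln N_1>\frac12-\kappa$, then $\limsup\hat\gamma<\infty$.*

In case (a), a cell may be pulled infinitely often, so that its sample mean is consistent, while its shrinkage estimate converges to the wrong value.

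**3.2 Allocation Step.** We now let the fit drive the allocation. Write $G=\sum_{k:\Delta_k>0}\rho/\Delta_k$.

THEOREM 3.2. *(a) Suppose all CTRs are distinct. Under Policy 1 or Multi-level, the fit $\hat\gamma$ of a block is almost surely bounded if $\kappa>\frac12$, or if $\kappa>0$ and the block has at least two columns. If this covers every block, Policy 1 satisfies $R_n\le(G+o(1))\ln n$ almost surely.*

*(b) Suppose $\kappa<\frac12$, $v\ge2$, and some block is a single column with at least two cells. Draw the CTR matrix from any everywhere positive density, such as the beta model itself. Then Policy 1 has $\liminf E[R_n]/n>0$, however long the warm-up.*

*Multi-level* uses a fit only to choose among the columns of a block. For $\kappa>0$ and distinct CTRs, every fit that affects its decisions is therefore bounded. Policy 1 also compares priorities across blocks, and so lacks this protection.

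Logarithmic regret in expectation requires a much larger penalty. Call the ad taxonomy *nontrivial* if it has at least two groups and some group has at least two classes.

THEOREM 3.3. *Fix any page taxonomy and any nontrivial ad taxonomy. Let $K$ be the size of the largest block and $\lambda=2\kappa-K+1$. For Policy 1,*
$$\sup_{\text{CTR matrices}}\ \limsup_{n\to\infty}\frac{\ln(1+E[R_n])}{\ln n}=\min\{1,\max\{0,\,1-2\rho\lambda\}\}.$$
*If $2\rho\lambda\ge1$, then $E[R_n]\le(G+o(1))\ln n$ for every CTR matrix. Hence regret is logarithmic on all matrices if and only if*
$$\kappa\ge\frac{K-1}2+\frac1{4\rho}.$$

For $\rho=2$ the exponent is $4K-3-8\kappa$ clipped to $[0,1]$, and the threshold is $K/2-3/8$.

## 4 Examples

**4.1 A collapsing block.** Take one page group with rows $(0.10,\,0.05)$ and $(0.15,\,0.60)$, and let each ad form its own group. Allocate by plain *UCB1*, and use the maximum likelihood fit only to report estimates.

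The cell with CTR $0.15$ is pulled infinitely often, but at most $(2+o(1))\ln n/0.45^2$ times. Since $d(0.15,0.10)\le0.05^2/0.09$, the first column has $\limsup D/\ln N_1<0.28$. By Theorem 3.1, the reported CTR of that cell converges almost surely to $0.10$.

**4.2 Standard penalties.** The prior variance is $\alpha(1-\alpha)/(\gamma+1)$. The Gaussian penalties of [5] and [12] multiply the likelihood by the prior standard deviation and the prior variance, so they correspond to $\kappa=\frac12$ and $\kappa=1$. Both give worst-case exponent 1 once $K\ge3$.

The simulations of [14] divide 2500 cells into 25 blocks, so $K\ge100$. Logarithmic regret on all CTR matrices for that taxonomy requires $\kappa\ge49.625$.

## 5 Related Work

Regret bounds for hierarchical and random-effect bandits [9, 16] take the variances that govern shrinkage as known. Bastani et al. [4] estimate a prior from earlier tasks and widen it before use. Dimmery et al. [6] study fitted shrinkage within Thompson sampling by simulation. The closest recent work is by Adusumilli, Gu and Tao [1], who justify marginal maximum likelihood under adaptive Gaussian sampling as the number of experiments grows. We fix the block, let time grow, and feed the fit back into the policy. To our knowledge, neither the collapse threshold nor the regret exponent was known in this setting.

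Unbalanced Gaussian random-effects likelihoods can be bimodal [7]. The collapse in Theorem 3.1 also resembles the unbounded likelihood of a normal mixture [10]. Our Lemma A.1 is a betabinomial inequality modeled on the Gaussian identity for the number of well-determined parameters [13].

Honda and Takemura [8] found a transition from logarithmic to polynomial regret in the exponent of a prior on the reward variance. Salomon et al. [15] obtained the exponent $1-2\rho$ for UCB with a small fixed constant $\rho$, and the last step of our upper bound is that standard calculation. Our change of measure follows Lai and Robbins [11]. Exploiting a short unlucky prefix is an idea used by Arora et al. [2], who show that nested UCB rules can have nearly linear expected regret without any shrinkage. For that reason we study *Multi-level* only pathwise.

## 6 Discussion

A fitted effective sample size is safe in a confidence bonus only if its growth is controlled, and keeping it finite does not suffice. A fixed cap does suffice: the upper-bound proof of Theorem 3.3 then gives $(G+o(1))\ln n$ for any $\kappa$. The same holds if fits above a fixed level are discarded. This gives a concrete form to the acceptance test left open in [14].

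Some cases remain open. We do not settle Theorem 3.2(b) at $\kappa=\frac12$. The lower bound in Theorem 3.3 uses $K-1$ suboptimal cells with equal CTRs, and we do not determine the exponent when all CTRs must differ. Thompson sampling with a refitted prior would need a separate analysis.

## Appendix

Three deterministic lemmas come first, and then the theorems. The lemmas concern one block of $K$ cells, all with $N_k\ge1$. Positive constants $c,C$ may change from line to line and never depend on time. We use Pinsker's inequality $d(x,y)\ge2(x-y)^2$ freely.

Write $a=\alpha\gamma$, $b=(1-\alpha)\gamma$ and $H(a,S)=\sum_{i=0}^{S-1}1/(a+i)$. Then
$$\partial_a\ell=\sum_k[H(a,S_k)-H(\gamma,N_k)],\qquad \partial_b\ell=\sum_k[H(b,F_k)-H(\gamma,N_k)].$$

LEMMA A.1. *Suppose $1<\hat\gamma<\infty$ and $0<\hat\alpha<1$. Let $g=\hat\gamma-1$, and let $\bar\alpha$ be the projection of $(\hat\alpha\hat\gamma-\frac12)/g$ onto $[0,1]$. Put $u_k=N_k/(g+N_k)$ and $q_k=\bar\alpha+u_k(\hat p_k-\bar\alpha)$. Then*
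$$\sum_ku_k\ \ge\ 2\kappa g/\hat\gamma+2g\sum_kd(\bar\alpha,q_k).\tag{1}$$
*If $\hat\alpha$ stays in a compact subset of $(0,1)$ and $g\to\infty$, the two sides differ by $O(1/g)$, and*
$$\sum_k(\operatorname{logit}q_k-\operatorname{logit}\bar\alpha)=O(g^{-2}).\tag{2}$$
*If $\kappa>0$, then for all data, with $C=C(K,\kappa)$,*
$$\hat\gamma\le C\max_kN_k,\qquad|\hat\alpha-\hat p_k|\le C(1+\hat\gamma/N_k)/\sqrt{\hat\gamma}.\tag{3}$$

*Proof.* At the fit, $\partial_a\ell=\partial_b\ell=\kappa/\hat\gamma$. Convexity of $1/z$ gives $H(a,S)\le\ln(1+S/(a-\frac12))$ for $a>\frac12$. If $\bar\alpha>0$, then $a-\frac12\ge\bar\alpha g$, so
$$H(a,S_k)\le\ln(1+N_k/g)+\ln(q_k/\bar\alpha).$$
If $\bar\alpha<1$, then likewise
$$H(b,F_k)\le\ln(1+N_k/g)+\ln\frac{1-q_k}{1-\bar\alpha}.$$
With $z_i=1/(\hat\gamma+i)$ we also have
$$\ln(1+N_k/g)-H(\hat\gamma,N_k)=\sum_{i<N_k}[-\ln(1-z_i)-z_i]\le\sum_{i<N_k}\frac{z_i^2}{2(1-z_i)}=\frac{u_k}{2g}.$$
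Substituting these bounds into $\kappa/\hat\gamma=\bar\alpha\,\partial_a\ell+(1-\bar\alpha)\,\partial_b\ell$ gives (1).

In the asymptotic case the projection is inactive. Each of the three inequalities then loses $O(\sum_i(g+i)^{-3})=O(g^{-2})$. This gives the near-equality in (1), and $\partial_a\ell=\partial_b\ell$ gives (2).

The bounds (3) are trivial if $\hat\gamma<2$. This includes $\hat\alpha\in\{0,1\}$, where all rewards agree, $\ell$ is constant in $\gamma$, and $\hat\gamma=1$. For $\hat\gamma\ge2$, (1) gives $\sum_ku_k\ge\kappa$ and $4gu_k^2(\hat p_k-\bar\alpha)^2\le K$. Together with $|\bar\alpha-\hat\alpha|\le1/(2g)$, these imply (3). ∎

For any $(\alpha,\gamma)$, define
$$w_k=\frac{N_k\gamma}{N_k+\gamma},\qquad J_k=\min_q\,[\gamma\,d(\alpha,q)+N_k\,d(\hat p_k,q)]\ \ge\ 2w_k(\hat p_k-\alpha)^2.$$
The minimum is attained at the posterior mean $\tilde p_k$ for $(\alpha,\gamma)$. With $h$ the binary entropy, the fit maximizes
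$$\Psi(\alpha,\gamma)=\ell-\kappa\ln\gamma+\sum_k\left[N_kh(\hat p_k)+\tfrac12\ln N_k\right].$$
Call the data *$\epsilon$-regular* if each cell has $N_k\le1/\epsilon$ or $\hat p_k\in[\epsilon,1-\epsilon]$.

LEMMA A.2. *For $\epsilon$-regular data,*
$$\Psi=\tfrac12\sum_k\ln w_k-\kappa\ln\gamma-\sum_kJ_k+e,\tag{4}$$
*where $e\le C(K,\epsilon)$ for all $\alpha\in(0,1)$, and $e\ge-C(K,\epsilon)$ for $\alpha\in[\epsilon,1-\epsilon]$. For all data, the fit satisfies $\sum_kJ_k\le K\ln(1+\max_kN_k)+C(K,\kappa)$. Consequently, at any time $n\ge2$ after the warm-up,*
$$|I_k-\hat p_k|\le C_0\sqrt{(\ln n)/N_k},\tag{5}$$
*where $C_0$ depends only on the taxonomies, $\kappa$ and $\rho$.*

*Proof.* In Stirling's formula $\ln\Gamma(z)=(z-\frac12)\ln z-z+\frac12\ln2\pi+\mu(z)$, the remainder is decreasing and satisfies $0<\mu(z)<1/(12z)$. Cell $k$ therefore contributes to $\ell$ the amount
$$-N_kh(\hat p_k)-J_k-\tfrac12\ln Q_k+e_k,\qquad-\tfrac1{12a}-\tfrac1{12b}\le e_k\le\tfrac1{12},$$
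where
$$Q_k=\frac{(a+S_k)(b+F_k)/(\gamma+N_k)}{ab/\gamma}=\frac{N_k}{w_k}\cdot\frac{\tilde p_k(1-\tilde p_k)}{\alpha(1-\alpha)}.$$
For regular data, $\tilde p_k\ge c\alpha$ and $1-\tilde p_k\ge c(1-\alpha)$, so the last fraction is bounded below. It is bounded above when $\alpha\in[\epsilon,1-\epsilon]$. This proves (4).

For all data $Q_k\ge1$, because $ab/(a+b)$ increases in both arguments. At $(\alpha,\gamma)=(\frac12,2)$, cell $k$ contributes
$$\ln\frac{S_k!\,F_k!}{(N_k+1)!}\ge-N_kh(\hat p_k)-\ln(N_k+1).$$
Comparing the fit with this point bounds $\sum_kJ_k$. (If $\hat\alpha\in\{0,1\}$, every $J_k$ is zero.)

Finally, $J_k\ge2N_k(\tilde p_k-\hat p_k)^2$. Since $\ln(t+v\hat\gamma)\le\ln n+v\hat\gamma/n$, we also have
$$(I_k-\tilde p_k)^2\le\frac{\rho\ln n}{N_k+\hat\gamma}+\frac{\rho v}n.\tag{6}$$
These two bounds give (5). ∎

LEMMA A.3. *If $0<y\le\frac12$ and every $\hat p_k\ge y$, then $\hat\alpha\ge y$. Hence every priority in the block is at least $y$.*

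*Proof.* If $\hat\gamma=\infty$, then $\hat\alpha$ is the pooled mean. Otherwise take $0<\alpha<y$, so that $a<b$. It suffices to show $H(a,S_k)>H(b,F_k)$ for every $k$, since then $\partial_\alpha\ell>0$.

This is clear when $S_k\ge F_k$. When $S_k<F_k$, it follows from $a/S_k<b/F_k$ and
$$H(a,S)=\int_0^\infty e^{-za/S}\frac{1-e^{-z}}{S(1-e^{-z/S})}\,dz,$$
because $S(1-e^{-z/S})$ increases in $S$. ∎

### Proof of Theorem 3.1

Fix a sample path on which every stack obeys the strong law. The data are then $\epsilon$-regular at all times, for some $\epsilon>0$. Cells with bounded $N_k$ contribute $O(1)$ to $D$ and to $\sum_k\ln w_k$.

(a) Here $N_k=O(\ln N_1)$ for $k\ne1$. By (4),
$$\Psi(\hat p_1,N_1)\ge(\tfrac12-\kappa)\ln N_1-(1+o(1))D-O(1)\ge c\ln N_1.$$
On the other hand, $\Psi(\hat\alpha,\hat\gamma)\le\frac12\ln\hat\gamma+O(\ln\ln N_1)$. Thus $\hat\gamma\ge N_1^\eta$ for some $\eta\in(0,1)$.

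Now $2w_1(\hat p_1-\hat\alpha)^2\le J_1=O(\ln N_1)$ gives $\hat\alpha\to p_1$. Since $N_k/\hat\gamma\to0$ for $k\ne1$, every $\tilde p_k$ tends to $p_1$.

(b) Suppose $\hat\gamma\to\infty$ along a subsequence, so that $w_1\to\infty$. We have $\Psi(\frac12,1)=O(1)$ and $w_k\le w_1\le\hat\gamma$. At the fit, (4) therefore gives
$$\sum_kJ_k\le(\tfrac12-\kappa)\ln w_1+\tfrac12\sum_{k\ne1}\ln w_k+O(1).\tag{7}$$
In particular every $J_k$ is $O(\ln w_1)$, and so $\hat\alpha\to p_1$.

Take $k\ne1$ with $N_k\to\infty$. Since $p_k\ne p_1$, we have $J_k\ge cw_k\to\infty$. Hence $\ln w_k=o(J_k)$ and $w_k=O(\ln\hat\gamma)$. The latter forces $N_k/\hat\gamma\to0$, so $\tilde p_k\to p_1$ and
$$J_k\ge N_k\,d(\hat p_k,\tilde p_k)=(1+o(1))N_k\,d(p_k,p_1).$$
Now (7) reads $(1-o(1))D\le(\frac12-\kappa)\ln w_1+O(1)$. This is impossible if $\kappa>\frac12$. If $\kappa\le\frac12$, it contradicts the hypothesis because $w_1\le N_1$. ∎

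### Proof of Theorem 3.2

(a) Suppose $\hat\gamma\to\infty$ along a sequence of times. Pass to a subsequence on which cell 1 is the most pulled. By (3), $N_1\to\infty$. Theorem 3.1(b) rules this out when $\kappa>\frac12$. For $0<\kappa\le\frac12$, it shows that $\limsup D/\ln N_1\le\frac12$.

Let cell 2 lie in the same row and block as cell 1, so that $N_2=O(\ln N_1)$. Go back to the most recent pull of cell 1 and evaluate all quantities just before it. This lowers $N_1$ by one and raises no count. The two bonuses share a logarithm $L\ge\ln N_1$, and $I_2\le I_1$ says
$$\sqrt{\rho L}\left[(\hat\gamma+N_2)^{-1/2}-(\hat\gamma+N_1)^{-1/2}\right]\le\tilde p_1-\tilde p_2.\tag{8}$$
By (3), $\hat\gamma\le CN_1$ and $|\hat\alpha-\hat p_1|\le C/\sqrt{\hat\gamma}$.

Suppose $\hat\gamma\to\infty$ along a subsequence of these earlier times. Then $\hat\alpha\to p_1\ne p_2$, so (3) for cell 2 gives $N_2=O(\sqrt{\hat\gamma})$. The right side of (8) is then $O(\hat\gamma^{-1/2})$, while the left side is at least $c\sqrt{L/\hat\gamma}$. This is a contradiction.

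So $\hat\gamma$ is bounded at these times. Now (8) forces $N_2\to\infty$, and then $N_2(p_1-p_2)^2\ge(\rho-o(1))\ln N_1$. Hence $\liminf D/\ln N_1\ge2\rho>1$, again a contradiction. This proves boundedness.

If all fits are bounded under Policy 1, the best cell of each row has $\liminf I_k\ge p_k$. Indeed, either its estimate converges or its bonus diverges. By (6), a suboptimal cell then has $N_k\le(\rho+o(1))\Delta_k^{-2}\ln n$, which gives the regret bound.

(b) Number the cells of the one-column block $1,\dots,K$, and their rows likewise. For a small $\epsilon<1/20$, let $U$ be the open set of matrices with distinct entries such that:

- the entries of the block are within $\epsilon$ of $\frac12$;
- the other entries of row 1 are below $\frac14$;
- the other entries of rows $2,\dots,K$ are above $\frac34$.

We claim that for each matrix in $U$, almost surely, either $\liminf R_n/n>0$ or cell 2 is pulled finitely often.

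Suppose $\liminf R_n/n=0$. Choose a large time $n_0$ at which each row's best cell has at least half of that row's pulls. As long as it keeps at least a quarter, (5) makes its priority arbitrarily close to its CTR. By (5) again, a suboptimal cell can then be pulled at time $n$ only if $N_k\le4C_0^2\Delta_k^{-2}\ln n$. Suboptimal cells thus gain only $O(\ln n)$ pulls after $n_0$. By induction, each best cell keeps a quarter of its row's pulls forever.

It follows that $N_1\ge fn/4$. Cells $2,\dots,K$ have gaps of at least $\frac15$, so $D\le C\epsilon^2\ln n+O(1)$ with $C$ independent of $\epsilon$. For small $\epsilon$, Theorem 3.1(a) and (6) give $I_2\to p_1<\frac34$. Cell 2 is then pulled finitely often, which proves the claim.

If the first alternative has positive probability on a set of matrices of positive measure, Fatou's lemma finishes the proof. Otherwise, for almost every matrix in $U$, there is an $M$ such that cell 2 receives at most $M$ pulls with positive probability. This event depends on that cell's stack only through its first $M$ entries. It therefore keeps positive probability when $p_2$ is replaced by any value in $(0,1)$ above the rest of its row, and it then implies linear regret. These modified matrices have positive measure by Fubini's theorem, and Fatou's lemma applies again. ∎

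### Proof of Theorem 3.3

**Upper bound.** There is nothing to prove for $\lambda\le0$, so let $\lambda>0$. Fix $\epsilon>0$ smaller than a quarter of every positive gap. Choose $\lambda'<\min(\lambda,1)$ with $\lambda'(1+\epsilon^2)>\min(\lambda,1)$.

In any block, (1) gives $u_k\ge\lambda-2\kappa/\hat\gamma$. Hence $N_k+\hat\gamma\le N_k/\lambda'$ whenever $\hat\gamma$ exceeds a constant. In particular $\hat\gamma\le CN_k$ always, so (3) gives $|\tilde p_k-\hat p_k|\le C/\sqrt{N_k}$. There is therefore an $N_0$ such that, for all data,
$$N_k\ge N_0\quad\Longrightarrow\quad N_k+\hat\gamma\le N_k/\lambda'\ \text{ and }\ |\tilde p_k-\hat p_k|\le\epsilon,$$
while $N_k<N_0$ implies $N_k+\hat\gamma\le C$.

Fix a best cell $*$ in a row with $t$ previous pulls, where $t$ is large. If $I_*<p_*-2\epsilon$, its bonus is below 1. Thus $N_*\ge\rho\lambda'\ln t$ and
$$\hat p_*<p_*-\epsilon-\sqrt{\rho\lambda'(\ln t)/N_*}.$$
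By Hoeffding's inequality and a union bound, this has probability at most
$$\sum_{N\ge\rho\lambda'\ln t}e^{-2N\epsilon^2}\,t^{-2\rho\lambda'}\le Ct^{-2\rho\lambda'(1+\epsilon^2)}.$$

Suppose instead that $I_*\ge p_*-2\epsilon$ and a suboptimal cell $k$ is pulled by time $n$. By (6), either $\hat p_k>p_k+\epsilon$ or $N_k\le N_0+\rho(\ln n+v)/(\Delta_k-4\epsilon)^2$. Pulls of the first kind have bounded expected number, by Hoeffding's inequality. Altogether,
$$E[R_n]\le\sum_{k:\Delta_k>0}\frac{\rho\Delta_k\ln n}{(\Delta_k-4\epsilon)^2}+C\sum_{t=1}^nt^{-2\rho\lambda'(1+\epsilon^2)}+C.$$
The second sum is $O(n^{1-2\rho\lambda})$ if $2\rho\lambda<1$, and is bounded otherwise. Letting $\epsilon\to0$ gives the constant $G$.

**Lower bound: the matrix.** Assume $2\rho\lambda<1$. Then $\lambda<1$, so $\kappa<K/2$. A largest block $B$ has at least two columns. Fix $0<2\epsilon<\delta<\frac18$ and assign CTRs as follows.

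- One cell $*$ of $B$, the *target*, has CTR $p=\frac12+\epsilon$.
- The other cells of $B$, the *decoys*, have CTR $x=\frac12-\delta$.
- The remaining cells in the rows of $B$, the *rivals*, have CTR $\frac12$.

Other entries are arbitrary. Every row of $B$ contains a decoy and a rival.

**Lower bound for $\kappa>0$.** Fix $\lambda'\in(\max(\lambda,0),1)$ and a large horizon $n$. Put $\Lambda=\ln n$ and
$$r=\lfloor\Lambda^{1/3}\rfloor,\quad r'=4\lfloor\Lambda^{2/3}\rfloor,\quad m=\Big\lceil\frac{\rho\lambda'\Lambda}{(\delta-2\epsilon)^2}\Big\rceil,\quad n_1=\lfloor\Lambda^2\rfloor,\quad n_2=\lfloor e^{\sqrt\Lambda}\rfloor.$$
Let $S(N)$ denote the sum of the first $N$ entries of a stack. For a large constant $A$, let $\mathcal E$ be the following event.

- Each decoy has $S(N)\ge N/4$ and $|S(N)-xN|\le A\sqrt{N\ln\ln(N+15)}$ for all $N$.
- Each rival's stack starts with $r$ zeros and has $|S(N)-N/2|\le r+AN^{2/3}$ for all $N$.
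- The target's stack starts with $r'/4$ ones followed by $3r'/4$ zeros, and has $S(m)=\lfloor xm\rfloor$.

The decoy conditions have a fixed positive probability, by $x>\frac14$ and the law of the iterated logarithm. The rival conditions have probability $e^{-O(r)}$. By Stirling's formula, the target condition has probability $e^{-(1+o(1))m\,d(x,p)}$. Hence
$$P(\mathcal E)=n^{-\rho\lambda'd(x,p)/(\delta-2\epsilon)^2+o(1)}.\tag{9}$$
We show in four steps that on $\mathcal E$ the target has at most $m$ pulls by time $n$. All estimates are uniform on $\mathcal E$.

*Step 1: The target has at most $r'$ pulls by time $n_2$.* Suppose it has exactly $r'$ pulls at some time up to $n_2$. Then $\hat p_*=\frac14$, and $\hat\alpha\ge\frac14$ by Lemma A.3. Take a decoy $k$ in the target's row. If $N_k<r'$, its bonus is strictly larger than the target's, and
$$\tilde p_k\ge\hat\alpha-\frac{N_k}{N_k+\hat\gamma}\left(\hat\alpha-\tfrac14\right)\ge\tilde p_*.$$
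If $N_k\ge r'$, then (5) and $\ln n_2=o(r')$ give $I_k=x+o(1)$ and $I_*=\frac14+o(1)$. In neither case is the target pulled.

*Step 2: Every decoy has at least $cn_1$ pulls by time $n_1$.* Until then, all priorities in $B$ are at least $\frac14$, by Step 1 and Lemma A.3. A rival with $r$ pulls has priority $o(1)$ by (5), so no rival exceeds $r$ pulls. In each row of $B$, some decoy $j$ therefore receives at least $cn_1$ pulls.

Consider the last of these pulls, and put $\zeta=\sqrt{\ln\ln n_1}$. By (3), $\hat\gamma\le CN_j$ and $|\hat\alpha-x|\le C\zeta/\sqrt{\hat\gamma}$. Every decoy $k$ thus has
$$|\tilde p_k-x|\le C\zeta/\sqrt{\hat\gamma+N_k}.$$
The decoys in this row share a logarithm $L\ge\ln N_j$ in their bonuses, and $\zeta^2=o(L)$. Their priorities are therefore
$$I_k=x+(1+o(1))\sqrt{\rho L/(\hat\gamma+N_k)}.$$
Since $j$ is chosen, $\hat\gamma+N_k\ge(1-o(1))(\hat\gamma+N_j)$. With $\hat\gamma\le CN_j$, this gives $N_k\ge N_j/2$.

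*Step 3: From time $n_2$ on, every rival has priority at least $\frac12-\epsilon$.* Take a rival $k$, and let $(\hat\alpha,\hat\gamma)$ be the fit of its block, which consists of rivals. If $N_k+\hat\gamma\le\sqrt\Lambda/4$, its bonus exceeds 1.

Otherwise $r=o(N_k+\hat\gamma)$. Applying (3) to the most pulled cell of that block gives $\hat\gamma|\hat\alpha-\frac12|\le C(r+\hat\gamma^{2/3})$. Therefore
$$|\tilde p_k-\tfrac12|\le C\,\frac{r+(N_k+\hat\gamma)^{2/3}}{N_k+\hat\gamma}=o(1).$$

*Step 4: At any time up to $n$ at which $N_*=m$, we have $I_*<\frac12-\epsilon$.* Such a time is later than $n_2$, by Step 1. By Step 2, every decoy has at least $cm^2$ pulls. All sample means in $B$ are therefore $x+o(m^{-1/2})$. From (4),
$$\Psi(x,m)\ge(K/2-\kappa)\ln m-C,\qquad\Psi(\hat\alpha,\hat\gamma)\le(K/2-\kappa)\ln\hat\gamma+C.$$
Thus $\hat\gamma\ge cm$. Applying (3) to the most pulled cell gives $\hat\alpha=x+o(1)$, and so $\tilde p_*=x+o(1)$.

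We claim that $m+\hat\gamma\ge m/\lambda'$. If not, $g$ is of order $m$, the decoys have $u_k=1-o(1)$, and $u_*>\lambda'$. If $\bar\alpha$ lies outside the range of the sample means, all terms in (2) have the same sign. So $\bar\alpha$ is within $O(g^{-2})$ of that range, and hence $g\sum_kd(\bar\alpha,q_k)=o(1)$. The near-equality in (1) then gives
$$2\kappa=\sum_ku_k+o(1)\ge K-1+\lambda'-o(1),$$
contradicting $\lambda'>\lambda$. This proves the claim, and (6) now gives
$$I_*\le x+\sqrt{\rho\lambda'\Lambda/m}+o(1)\le\tfrac12-2\epsilon+o(1).$$

By Steps 3 and 4, the target is not pulled an $(m+1)$th time. So $R_n\ge\epsilon(fn-m)$ on $\mathcal E$, and (9) shows that the regret exponent of this matrix is at least
$$1-\rho\lambda'\,\frac{d(\frac12-\delta,\frac12+\epsilon)}{(\delta-2\epsilon)^2}.$$
Let $\epsilon\to0$, then $\delta\to0$, and finally $\lambda'\downarrow\max(\lambda,0)$. The bound tends to $1-2\rho\max(\lambda,0)$, as required.

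**Lower bound for $\kappa=0$.** Fix a large $M$. With positive probability, every rival's running mean stays at least $0.4$, and the first $M$ entries of every stack in $B$ repeat the pattern $1,0,0,0$. On this event, Lemma A.3 keeps the rivals' priorities at least $0.4$ forever.

Suppose the largest count in $B$ reaches $M$. At that moment $|S_k-N_k/4|\le1$ for all $k\in B$. Comparing the fit with $(\frac14,M)$ in (4) gives $\max_kw_k\ge cM$ and $\sum_kJ_k=O(1)$. Hence $\hat\gamma\ge cM$ and $\hat\alpha=\frac14+O(M^{-1/2})$.

If $\hat\gamma$ were finite, we would have $q_k-\bar\alpha=u_k(\frac14-\bar\alpha)+O(1/g)$. Then (2) would give $\sum_ku_k|\frac14-\bar\alpha|=O(1/g)$, and so $d(\bar\alpha,q_k)=O(g^{-2})$. The near-equality in (1) would yield $g\sum_ku_k=O(1)$. But $g\sum_ku_k\ge\min(g,M)/2$, a contradiction for large $M$.

Thus $\hat\gamma=\infty$, and every priority in $B$ equals $\hat\alpha<0.4$. The block is never pulled again. The target therefore receives at most $M$ pulls with positive probability, and the expected regret is linear. ∎
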